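# A Short Proof of the Meta Fusion Generalization Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual learning trains several predictors together while penalizing their disagreement. The main theorem of Liang, Qu and Shahbaba on Meta Fusion splits the generalization error of a linear student into bias, aleatoric variance and epistemic variance, and describes the derivative of each at zero penalty. This paper gives a short, self-contained proof of the full theorem. The three terms are squared lengths of orthogonal projections of one vector, so a single formula gives all three derivatives. Evaluating it takes only a zero mean, the Cauchy–Schwarz inequality and the chi-square law of a residual sum of squares. Separately, the same formula yields the leading epistemic term, which can outweigh the aleatoric gain.

## 1 Introduction

Many prediction problems offer several descriptions of the same sample, such as a patient's images and clinical records. One way to use them is to fit several models, called students, and encourage their predictions to agree. Meta Fusion, proposed by Liang, Qu and Shahbaba [1], builds a multimodal framework on this idea. Its main theoretical result [1, Theorem 1] describes how a small disagreement penalty affects two linear students in a Gaussian factor model.

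### 1.1 Key questions: what to differentiate, and what to estimate

**What to differentiate?** The theorem concerns three error terms, and the proof in [1] differentiates each separately. It is enough to differentiate the estimation error once, as an element of a Hilbert space.

**What to estimate?** The proof in [1] expands products of four or five Gram matrices and their inverses. It is enough to know the eigenvalues of one Gram matrix and the sizes of some chi-square variables.

### 1.2 Main contribution

We prove every assertion of [1, Theorem 1], in all dimensions and with the same constant and error rates. The proof uses no result of [1]. It needs no block inverse, power series, singular value decomposition or formula for the joint regression coefficients. It also justifies passing derivatives and remainders through conditional expectations.

As a supplement, we identify the leading term of the epistemic derivative. The main proof does not depend on this calculation.

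### 1.3 Organization

Section 2 credits earlier work, and Section 3 describes the approach. Section 4 states the results, and Section 5 discusses their scope. The proofs are in Appendix A1.

## 2 Related work

### 2.1 Collaborative regression and cooperative learning

The two-student objective is a case of the collaborative regression of Gross and Tibshirani [2]. They give its normal equations, a closed-form solution and an expansion in alternating projections. Proposition 1 below is a rearrangement of those normal equations. They also report simulations that question the method's value for prediction.

Ding, Li, Narasimhan and Tibshirani [3] study cooperative learning, in which the sum of the predictions is fitted to the label. In a scalar factor model, they show that its error decreases near zero penalty with high probability. The device of differentiating the error at zero penalty thus appears in their work, for a different objective.

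### 2.2 Deep mutual learning

Deep mutual learning is due to Zhang, Xiang, Hospedales and Lu [4]. The model, the three error terms and Theorem 1 below are due to [1], which contains the only earlier proof known to us. Our argument for the bias is the same as theirs. The other tools, including the view of conditional expectation as an orthogonal projection, are textbook material.

## 3 Methodology

### 3.1 The projection approach

Students $I$ and $J$ have representations $V_I\in\mathbb R^{n\times p_I}$ and $V_J\in\mathbb R^{n\times p_J}$, and share labels $Y\in\mathbb R^n$. Their coefficients $(\hat\theta_I,\hat\theta_J)$ minimize

$$
\|Y-V_I\theta_I\|^2+\|Y-V_J\theta_J\|^2+\rho\|V_I\theta_I-V_J\theta_J\|^2. \tag{1}
$$

The normal equations show that student $I$ performs ordinary least squares on the labels minus $\rho$ times the students' disagreement. This gives the derivative of its estimation error at $\rho=0$. We split the error according to the information revealed in turn by $V_I$, $V_J$ and $Y$. Pythagoras' theorem then gives the decomposition, and each derivative is an inner product.

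### 3.2 Relation to the existing proof

The proof in [1] rests on a series expansion and five auxiliary lemmas. Its main steps are replaced as follows.

| Step | In [1] | Here |
|---|---|---|
| Estimator | Neumann series for a block matrix | Subtract two normal equations |
| Derivatives | Three separate calculations | One identity |
| Epistemic term | Cancellation using a block inverse | Cauchy–Schwarz |
| Aleatoric term | Entrywise expansion of matrix products | A chi-square law |
| Negative sign | Singular value decomposition | Residual variances are positive |

## 4 Theoretical properties

### 4.1 Notations

We write $M_{:m}$ for column $m$ of a matrix $M$, and $\mathrm{Id}$ for an identity matrix. For a vector, $x^{\circ2}$ and $\operatorname{Var}^\circ(x)$ are the entrywise square and variance. A prime denotes the derivative in $\rho$ at $\rho=0$. Throughout, $n\ge\max\{p_I,p_J\}$. Asymptotic statements refer to $n\to\infty$ with all other parameters fixed.

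### 4.2 Main theories

Let $V\in\mathbb R^{n\times p}$ have independent standard normal entries, and let $Y=V\theta$ with $\theta\ne0$.

**Assumption 1.** For $K\in\{I,J\}$, we have $V_K=VT_K+\epsilon_K$. Here $T_K\in\mathbb R^{p\times p_K}$ is fixed, and $\epsilon_K$ has independent $N(0,\sigma_K^2)$ entries with $\sigma_K>0$. The matrices $V,\epsilon_I,\epsilon_J$ are independent.

**Assumption 2.** Each of $T_I$ and $T_J$ has pairwise orthogonal columns.

These are the hypotheses of [1], with two conventions made explicit. Independence of the noises is used there in the joint covariance matrix, and $\theta\neq0$ is equivalent to the condition $\bar\sigma^{*2}>0$ stated there.

Let $P$ and $Q$ be the orthogonal projections onto the column spaces of $V_I$ and $V_J$. We allow slightly negative $\rho$ so that derivatives at zero are two-sided.

**Proposition 1.** *Under Assumption 1, almost surely, (1) has a unique minimizer for every $\rho\ge-1/4$, and*

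$$
V_I\hat\theta_I=P(Y-\rho d_\rho),\qquad d_\rho=\{\mathrm{Id}+\rho(P+Q)\}^{-1}(P-Q)Y,\qquad \|d_\rho\|\le4\|Y\|.
$$

A row of $V_K$ has covariance $\tilde\Sigma_K=T_K^\top T_K+\sigma_K^2\mathrm{Id}$, which is diagonal by Assumption 2. Define the constants

$$
\theta_I^*=\tilde\Sigma_I^{-1}T_I^\top\theta,\qquad \sigma_I^{*2}=\operatorname{Var}(Y_1\mid V_I),\qquad \bar\sigma^{*2}=\operatorname{Var}(Y_1\mid V_I,V_J).
$$

For an independent test point $(V_{I*},Y_*)$ from the same model, define the following functions of $V_I$ and $\rho$:

$$
\begin{aligned}
\mathrm{MSE}&=\mathbb E\{(Y_*-V_{I*}^\top\hat\theta_I)^2\mid V_I\},\\
B^2&=\operatorname{diag}(\tilde\Sigma_I)^\top\{\mathbb E(\theta_I^*-\hat\theta_I\mid V_I)\}^{\circ2},\\
V_a&=\operatorname{diag}(\tilde\Sigma_I)^\top\mathbb E\{\operatorname{Var}^\circ(\hat\theta_I\mid V_I,V_J)\mid V_I\},\\
V_e&=\operatorname{diag}(\tilde\Sigma_I)^\top\operatorname{Var}^\circ\{\mathbb E(\hat\theta_I\mid V_I,V_J)\mid V_I\}.
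\end{aligned}
$$

The last three are the squared bias, the aleatoric variance and the epistemic variance.

**Theorem 1** (Liang, Qu and Shahbaba [1]). *Under Assumptions 1 and 2,*

$$
\mathrm{MSE}=B^2+V_a+V_e+\sigma_I^{*2}.
$$

*The derivatives at zero satisfy*

$$
(B^2)'=0,\qquad V_e'=O_p(n^{-1/2}),\qquad V_a'=\Xi+O_p(n^{-3/2}),
$$

*where*

$$
\Xi=\frac{2\bar\sigma^{*2}}n\sum_{m=1}^{p_I}\left(\sum_{k=1}^{p_J}\frac{(T_{J:k}^\top T_{I:m})^2}{(\|T_{I:m}\|^2+\sigma_I^2)(\|T_{J:k}\|^2+\sigma_J^2)}-1\right)<0.
$$

Since $\Xi$ has order $n^{-1}$, the bound on $V_e'$ leaves the sign of $\mathrm{MSE}'$ undetermined. The following supplement gives the missing term. Put

$$
C=\tilde\Sigma_I^{-1/2}T_I^\top T_J\tilde\Sigma_J^{-1/2},\qquad R=\mathrm{Id}-CC^\top,\qquad \Omega=\mathrm{Id}-C^\top C,
$$

and define constant vectors $\alpha,\beta$ by $\mathbb E(Y\mid V_I,V_J)=V_I\tilde\Sigma_I^{-1/2}\alpha+V_J\tilde\Sigma_J^{-1/2}\beta$.

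**Theorem 2.** *Under Assumptions 1 and 2,*

$$
V_e'=\frac2n\,\beta^\top\Omega C^\top\{\operatorname{tr}(R)\,\mathrm{Id}+R\}\alpha+O_p(n^{-3/2}).
$$

**Corollary 1.** *If $p=p_I=p_J=1$, $\theta=T_I=T_J=1$ and $\sigma_I=\sigma_J=1/2$, then*

$$
\mathrm{MSE}'=\frac{14}{625\,n}+O_p(n^{-3/2}).
$$

## 5 Discussion

The proof explains the constant in Theorem 1. It shows that $\Xi=-2\bar\sigma^{*2}n^{-1}\sum_m r_m$, where $r_m$ is the fraction of the variance of feature $m$ of student $I$ that student $J$ cannot explain. It also shows that $V_a'<0$ almost surely at each finite sample size $n>p_J$.

In [1], the theorem is informally read as saying that a small penalty lowers the total error. Corollary 1 shows that this reading needs an additional hypothesis, although the theorem itself holds as stated. Theorem 2 supplies one: the total derivative is negative with probability tending to one whenever $\Xi$ plus the leading epistemic term is negative.

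## A1 Proofs

### A1.1 Notations

Standardize the representations by setting

$$
X=V_I\tilde\Sigma_I^{-1/2},\qquad Z=V_J\tilde\Sigma_J^{-1/2},\qquad G=X^\top X,\qquad L=G^{-1}X^\top.
$$

The rows of $X$ and $Z$ are standard normal, with cross-covariance $C$. Note that $LP=L$ and $LL^\top=G^{-1}$. For random vectors, write $\langle\xi,\zeta\rangle_X=\mathbb E(\xi^\top\zeta\mid X)$, with associated norm $\|\cdot\|_X$.

### A1.2 Additional Technical Results

We use three elementary facts.

**(F1)** If $(\xi,\zeta)$ is centered Gaussian and $\operatorname{Cov}(\zeta)$ is invertible, then the residual $\xi-\operatorname{Cov}(\xi,\zeta)\operatorname{Cov}(\zeta)^{-1}\zeta$ is uncorrelated with $\zeta$, hence independent of it.

**(F2)** Every eigenvalue of $G$ is $n+O_p(\sqrt n)$. Indeed, each entry of $G-n\,\mathrm{Id}$ has mean zero and variance at most $2n$.

**(F3)** If $\mathbb E|A_n|=O(a_n)$, then $\mathbb E(A_n\mid X)=O_p(a_n)$. This follows from $\mathbb E|\mathbb E(A_n\mid X)|\le\mathbb E|A_n|$ and Markov's inequality.

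### A1.3 Proofs of Main Results

**Proof of Proposition 1.** Both representations have full column rank almost surely. Since $\|u-v\|^2\le2\|u\|^2+2\|v\|^2$, the objective is strictly convex for $\rho\ge-1/4$. With $d=V_I\hat\theta_I-V_J\hat\theta_J$, its normal equations read

$$
V_I\hat\theta_I=P(Y-\rho d),\qquad V_J\hat\theta_J=Q(Y+\rho d).
$$

Subtracting gives $\{\mathrm{Id}+\rho(P+Q)\}d=(P-Q)Y$. The symmetric matrix in braces has eigenvalues at least $1/2$, and the right side has norm at most $2\|Y\|$. ∎

**Proof of Theorem 1.** Let $\eta=Y-V_I\theta_I^*$. By (F1), $\eta\sim N(0,\sigma_I^{*2}\mathrm{Id})$ is independent of $X$. Applying $L$ to the identity in Proposition 1 gives

$$
\delta_\rho:=\tilde\Sigma_I^{1/2}(\hat\theta_I-\theta_I^*)=L(\eta-\rho d_\rho).
$$

*Decomposition.* The test error is $\eta_*-X_*^\top\delta_\rho$, where $\eta_*\sim N(0,\sigma_I^{*2})$, $X_*\sim N(0,\mathrm{Id})$ and the training data are independent. Hence $\mathrm{MSE}=\sigma_I^{*2}+\|\delta_\rho\|_X^2$. The maps

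$$
\Pi_b\xi=\mathbb E(\xi\mid X),\qquad \Pi_e\xi=\mathbb E(\xi\mid X,Z)-\mathbb E(\xi\mid X),\qquad \Pi_a\xi=\xi-\mathbb E(\xi\mid X,Z)
$$

are mutually orthogonal projections for $\langle\cdot,\cdot\rangle_X$, and they sum to the identity. Since $\tilde\Sigma_I$ is diagonal, the definitions say that

$$
B^2=\|\Pi_b\delta_\rho\|_X^2,\qquad V_e=\|\Pi_e\delta_\rho\|_X^2,\qquad V_a=\|\Pi_a\delta_\rho\|_X^2.
$$

Pythagoras' theorem gives the decomposition.

*Derivatives.* As $\rho\to0$,

$$
(\delta_\rho-\delta_0)/\rho=-Ld_\rho\longrightarrow-Ld_0=-L(\mathrm{Id}-Q)Y.
$$

The convergence holds in $\|\cdot\|_X$ by dominated convergence, since $\|d_\rho\|\le4\|Y\|$. Each $\Pi\in\{\Pi_b,\Pi_e,\Pi_a\}$ is an orthogonal projection, and $\Pi\delta_0=L\Pi\eta$ because $L$ depends only on $X$. Therefore

$$
\big(\|\Pi\delta_\rho\|_X^2\big)'=-2\big\langle L\Pi\eta,\;L(\mathrm{Id}-Q)Y\big\rangle_X. \tag{A1}
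$$

*Bias.* We have $\Pi_b\eta=0$, so $(B^2)'=0$.

*Epistemic variance.* By (F2), both $\|L\eta\|_X^2=\sigma_I^{*2}\operatorname{tr}G^{-1}$ and $\|L\|_{\rm op}^2=\|G^{-1}\|_{\rm op}$ are $O_p(n^{-1})$. By (F3), $\|Y\|_X^2=O_p(n)$. Projections do not increase norms, so Cauchy–Schwarz in (A1) gives

$$
|V_e'|\le2\,\|L\eta\|_X\,\|L\|_{\rm op}\,\|Y\|_X=O_p(n^{-1/2}).
$$

*Aleatoric variance.* Here $\Pi_a\eta=Y-\mathbb E(Y\mid X,Z)$, and $\operatorname{Cov}(Y\mid X,Z)=\bar\sigma^{*2}\mathrm{Id}$ by (F1). With $W=X^\top(\mathrm{Id}-Q)X$, formula (A1) becomes

$$
V_a'=-2\bar\sigma^{*2}\operatorname{tr}\{G^{-2}\,\mathbb E(W\mid X)\}
=-\frac{2\bar\sigma^{*2}}{n^2}\{1+O_p(n^{-1/2})\}\sum_{m=1}^{p_I}\mathbb E(W_{mm}\mid X). \tag{A2}
$$

The second equality uses (F2) and the fact that $W$ is positive semidefinite.

By (F1), $U=X-ZC^\top$ is independent of $Z$, and its column $U_{:m}$ is $N(0,r_m\mathrm{Id})$ with $r_m=1-\sum_kC_{mk}^2$. The projection $\mathrm{Id}-Q$ depends only on $Z$, annihilates $Z$, and has rank $n-p_J$. Thus

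$$
W_{mm}=\|(\mathrm{Id}-Q)U_{:m}\|^2\sim r_m\chi^2_{n-p_J}.
$$

A $\chi^2_k$ variable has mean $k$ and variance $2k$, so $\mathbb E|W_{mm}-nr_m|\le\sqrt{2n}+p_J$. By (F3), $\mathbb E(W_{mm}\mid X)=nr_m+O_p(\sqrt n)$. Substituting into (A2),

$$
V_a'=-\frac{2\bar\sigma^{*2}}n\sum_{m=1}^{p_I}r_m+O_p(n^{-3/2}).
$$

The leading term is $\Xi$, because $C_{mk}^2$ is exactly the fraction in the definition of $\Xi$.

*Sign.* A row of $(V,X,Z)$ is an invertible linear image of a row of $(V,\epsilon_I,\epsilon_J)$, so its covariance is positive definite. The residual variances $r_m$ and $\bar\sigma^{*2}$ are variances of nonzero linear combinations of its entries, the latter because $\theta\ne0$. They are therefore positive, and $\Xi<0$. ∎

The remaining proofs concern only the supplement.

**Proof of Theorem 2.** By (F1), $N=Z-XC$ is independent of $X$ and has independent $N(0,\Omega)$ rows. Since $\mathbb E(Y\mid X,Z)=X\alpha+Z\beta$, we have $\Pi_e\eta=N\beta$. Put $S=X^\top N$ and $h=G^{-2}S\beta$. Conditioning on $(X,Z)$ in (A1) and using $(\mathrm{Id}-Q)Z=0$ gives

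$$
V_e'=-2\langle h,W\alpha\rangle_X,\qquad W=U^\top U-U^\top QU.
$$

By (F2), $\|h\|_X^2=(\beta^\top\Omega\beta)\operatorname{tr}G^{-3}=O_p(n^{-3})$. The rows of $U$ are independent $N(0,R)$ vectors, independent of $Q$. By rotation invariance, $U^\top QU$ is distributed as the sum of the outer products of $p_J$ such vectors. This law does not depend on $n$, so $\|U^\top QU\alpha\|_X=O_p(1)$ by (F3). By Cauchy–Schwarz, this part of $W$ contributes $O_p(n^{-3/2})$ to $V_e'$.

Next, $U=XR-NC^\top$, so

$$
U^\top U=RGR+CN^\top NC^\top-RSC^\top-CS^\top R.
$$

The first two terms are even in $N$, while $h$ is odd, so they contribute zero.

For the last two terms, use $\mathbb E(S_{ia}S_{jb}\mid X)=G_{ij}\Omega_{ab}$. For matrices $A,D$ depending only on $X$, this gives

$$
\mathbb E(S^\top AS\mid X)=\operatorname{tr}(AG)\,\Omega,\qquad \mathbb E(S^\top DS^\top\mid X)=\Omega D^\top G.
$$

Taking $A=G^{-2}R$ and $D=G^{-2}C$, we obtain

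$$
V_e'=2\beta^\top\Omega C^\top\{\operatorname{tr}(G^{-1}R)\,\mathrm{Id}+G^{-1}R\}\alpha+O_p(n^{-3/2}).
$$

Finally, $G^{-1}=n^{-1}\mathrm{Id}+O_p(n^{-3/2})$ by (F2). ∎

**Proof of Corollary 1.** Here $\tilde\Sigma_I=\tilde\Sigma_J=5/4$, $C=4/5$ and $R=\Omega=9/25$. By (F1), $\mathbb E(Y\mid V_I,V_J)=\frac49(V_I+V_J)$ and $\bar\sigma^{*2}=1/9$, so $\alpha\beta=20/81$. Theorems 1 and 2 give

$$
(B^2)'=0,\qquad V_a'=-\frac{50}{625\,n}+O_p(n^{-3/2}),\qquad V_e'=\frac{64}{625\,n}+O_p(n^{-3/2}).
$$

Adding these proves the claim. ∎
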